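# Truncated Least Squares Temporal Difference Methods: How Far the Convergence Conditions Extend

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the off-policy LSTD(λ) algorithm for a finite linear system $x=Ax+g$. Yu proved that it converges when $\lambda|A|$ is strictly substochastic, and observed that the terms it averages may be truncated at a high level. We ask how far the condition on $A$ can be relaxed. We assume that $I-\lambda A$ is nonsingular, and that the sampling weights take finitely many values and have negative mean log-modulus. Without truncation, the limit is the familiar spectral radius condition $\rho(\lambda|A|)<1$. With truncation, the answer depends on the complex zeros of an explicit determinant $\Delta(s)$. If $\Delta$ has no zeros in a strip $0<\operatorname{Re}s<1+\delta$, the truncation bias vanishes at a polynomial rate, even when the eligibility traces have no mean. A zero with $0<\operatorname{Re}s\le1$ destroys consistency: for the given problem if the zero is real, and after duplicating one variable otherwise. With the usual importance weights, for almost every problem and sampling matrix satisfying a cycle condition, the bias is unbounded for some feature once $\rho(\lambda|A|)>1$. If instead the weights may be randomized without changing their means, a consistent sampling scheme exists if and only if $\det(I-\lambda A)>0$.

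**Keywords:** temporal difference methods, linear systems, importance sampling, truncation, Markov chains, Mellin transform

## 1 Introduction

We consider the approximate solution of a linear equation $x=Ax+g$ by the off-policy LSTD(λ) algorithm of Bertsekas and Yu [BY09]. The algorithm follows a Markov chain $\{i_t\}$ on the indices of $A$, with transition matrix $P$. It maintains an eligibility trace

$$Z_t=W_tZ_{t-1}+\phi(i_t),\qquad W_t=\lambda a_{i_{t-1}i_t}/p_{i_{t-1}i_t},$$

and estimates the coefficients of a projected equation by averaging terms of the form $Z_t\psi(i_t,i_{t+1})'$. In policy evaluation, $A$ is a discounted transition matrix. In general, its entries can have both signs.

Yu [Yu10] proved that these averages converge almost surely, although the traces are often unbounded. Two observations in that report are our starting point. By its Section 5, the analysis covers signed matrices when $\lambda|A|$ is strictly substochastic, where $|A|=[|a_{ij}|]$. By its Remark 3.4, the averaged terms may be truncated to $[-K,K]$, with a bias that is small for large $K$.

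Both conclusions use the integrability of the stationary trace. The truncated averages, however, converge whenever the trace is ergodic, and ergodicity requires much less than integrability. Since large positive and negative terms can cancel, the truncated algorithm might find the right answer in cases where the original one diverges. We study when this happens. We call truncation *consistent* if its bias tends to zero as $K\to\infty$, for all features $\phi$ and all $\psi$.

We allow the weights $W_t$ to be replaced by random weights with the same conditional means. Throughout, $I-\lambda A$ is nonsingular, the weights take finitely many values, and $E\log|W_t|<0$ in steady state. The main object is

$$\Delta(s)=\det\big(I-M(s)\big),\qquad M(s)_{ij}=E\big[\operatorname{sgn}(W_1)|W_1|^s;\ i_1=j\mid i_0=i\big].$$

Let $\sigma$ be the infimum of the real parts of the zeros of $\Delta$ in the right half-plane, and let $\kappa>0$ be the moment index of the traces. Our results are the following.

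1. The bias is at most $K^{\max\{1-\sigma,-\kappa\}+o(1)}$, so truncation is consistent when $\sigma>1$ (Theorem 3.1). The untruncated algorithm needs $\kappa>1$, and hence $\rho(\lambda|A|)<1$ (Prop. 3.1).

2. This exponent is attained after a suitable variable is split into two copies, for all but countably many splitting proportions. Real zeros give lower bounds without any splitting (Theorem 3.2).

3. With the usual weights, the exponent is exactly $1-\kappa$ for almost every $(A,P)$ in which an amplifying cycle and a contracting cycle avoid a common index. No splitting is needed here. For these problems truncation fails as soon as $\rho(\lambda|A|)>1$ (Theorem 3.3).

4. With randomized weights, a scheme for which truncation is consistent exists if and only if $\det(I-\lambda A)>0$ (Theorem 4.1).

Thus adding mean-zero noise to the weights can turn an unbounded bias into a vanishing one. We also treat the boundary case, excluded in [Yu10], in which every row sum of $\lambda|A|$ equals one. For aperiodic $P$, we show that consistency gives almost sure convergence when $K$ increases slowly with time.

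Let us relate these results to earlier work. Later analyses of off-policy TD methods, including those with truncated traces [Yu16] and unconstrained iterates [LCZ25], concern nonnegative weights and integrable traces. The method of [YMS18] bounds the traces by changing the equation being solved. For Monte Carlo linear solvers, $\rho(|A|)<1$ is a known barrier. Ji, Mascagni and Li [JML13] show that no transition matrix makes the Ulam–von Neumann method converge when $\rho(|A|)>1$, and Wu and Gleich [WG19] obtain the threshold $\rho(|A|)<1$ for their multiway walks. Proposition 3.1 is the expected LSTD counterpart of this barrier. One can get around it by changing the estimator, for instance by cutting off or conformally transforming the Neumann series [Sab91]. Our question concerns a fixed algorithm, which sees only the value of the trace.

On the technical side, the stationary trace is a Markov-modulated perpetuity. Its tails are the subject of the theory of Kesten [Kes73] and Goldie [Gol91]; see [Roi07] for Markov coefficients. With signed multipliers, the leading terms of the two tails typically agree. They then cancel in a truncated mean, so they do not decide our question. We instead continue a signed Mellin transform beyond its domain of convergence. The use of such continuations and of Landau's theorem for stochastic recursions is known [BDGHU09]. The contrast between lattice and nonlattice zeros is familiar from the theory of complex dimensions [LvF06]. The main difficulty here is to show that a nonreal zero of $\Delta$ is not cancelled. We do this by deforming the sampling probabilities while keeping the weights fixed.

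Section 2 describes the setting, and Section 3 proves the upper and lower bounds. Section 4 treats randomized weights, the boundary case and increasing truncation levels. Section 5 lists what remains open, and an appendix gives two small examples.

## 2 Notation and Background

Let $\mathcal I=\{1,\dots,n\}$, $\lambda\in(0,1]$ and $B=\lambda A$. We write $|A|\prec P$ if $p_{ij}=0$ implies $a_{ij}=0$. The symbol $E$ denotes stationary expectation, and $E_i$ denotes expectation given $i_0=i$. The indicator of the index $j$ is $\mathbf 1_j$, and the imaginary unit is $\mathrm i$. Constants $C<\infty$ and $\varrho<1$ may change from line to line.

A *scheme* consists of a transition matrix $P$ and, for each possible transition, a distribution for the weight. Given $\{i_t\}$, the weights are independent, and $W_t$ has the distribution assigned to $(i_{t-1},i_t)$. The following assumption is in force throughout.

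**Assumption 2.1.**

*(i) $I-B$ is nonsingular, $P$ is irreducible, and $|A|\prec P$.*

*(ii) The weights take finitely many values, and $E_i[W_1;\,i_1=j]=B_{ij}$ for all $i,j$.*

*(iii) The scheme is stable: $\chi:=E\log|W_1|\in[-\infty,0)$.*

The scheme is *standard* if the weight of $(i,j)$ is the constant $w_{ij}=B_{ij}/p_{ij}$. Put $L_\ell^t=W_{\ell+1}\cdots W_t$ and $L_t^t=1$. Stability gives $L_0^t\to0$ almost surely, which is the forgetting property of [Yu10, Lemma 3.2]. For a standard scheme, Jensen's inequality shows that $\rho(|B|)<1$ implies stability.

Let $\xi$ be the invariant distribution of $P$, let $\Xi=\operatorname{diag}(\xi)$, and let $\Phi$ have rows $\phi(i)'$. The projected multistep equation is $\bar Cr+\bar b=0$, where

$$\bar b=\Phi'\Xi(I-B)^{-1}g,\qquad \bar C=\Phi'\Xi(I-B)^{-1}(A-I)\Phi .$$

These are the usual coefficients when $\rho(B)<1$, and they remain defined under Assumption 2.1. For $\lambda=1$, the solution $\Phi r$ is the projection of the exact solution of $x=Ax+g$.

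The algorithm and its truncated version are

$$Z_t=W_tZ_{t-1}+\phi(i_t),\qquad G_t=(1-\gamma_t)G_{t-1}+\gamma_tZ_t\psi(i_t,i_{t+1})', \tag{1}$$

$$\widehat G_t=(1-\gamma_t)\widehat G_{t-1}+\gamma_t\big[Z_t\psi(i_t,i_{t+1})'\big]_K, \tag{2}$$

where $[\,\cdot\,]_K$ projects each component onto $[-K,K]$. The recursion for $Z_t$ is not truncated. We take $\gamma_t=1/(t+1)$ except in Section 4.3. The target is

$$G^*=\Phi'\Xi(I-B)^{-1}\Psi,$$

where the $i$th row of $\Psi$ is $\sum_jp_{ij}\psi(i,j)'$. The choices $\psi(i,j)=g_i$ and $\psi(i,j)=(a_{ij}/p_{ij})\phi(j)-\phi(i)$ give $\bar b$ and $\bar C$. All operations are componentwise, so from now on $\phi$ and $\psi$ are scalar.

For real $x$ and complex $s$, write $x^{\langle s\rangle}=\operatorname{sgn}(x)|x|^s$, with $0^s=0$. Define the entire matrix functions

$$M(s)_{ij}=E_i\big[W_1^{\langle s\rangle};\,i_1=j\big],\qquad N(s)_{ij}=E_i\big[|W_1|^s;\,i_1=j\big].$$

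Then $M(1)=B$ and $N(1)\ge|B|$, with equality for standard schemes. With $\Delta(s)=\det(I-M(s))$ and $\inf\emptyset=\infty$, set

$$\kappa=\sup\{\theta>0:\rho(N(\theta))<1\},\qquad \sigma=\inf\{\operatorname{Re}s:\ \operatorname{Re}s>0,\ \Delta(s)=0\}.$$

Besides elementary complex analysis, we use three classical results.

- **Kronecker's theorem.** If the real numbers $\ell_1,\dots,\ell_k$ are linearly independent over $\mathbb Q$, the points $(e^{\mathrm i\tau\ell_1},\dots,e^{\mathrm i\tau\ell_k})$, $\tau\in\mathbb R$, are dense in the torus.
- **Landau's theorem** [Wid41, Chap. II]. If the Laplace transform of a positive measure on $[0,\infty)$ has a finite abscissa of convergence, it is singular at that real point.
- **The Ingham–Karamata theorem**, in Newman's form [Zag97]. Let $h$ be bounded and measurable on $[0,\infty)$. If its Laplace transform $\hat h$ extends holomorphically to a neighborhood of $\{\operatorname{Re}z\ge0\}$, then $\int_0^Th\to\hat h(0)$ as $T\to\infty$.

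## 3 Main Results

We first identify the limit of the truncated iterates and settle the untruncated case. We then bound the truncation bias from above and from below.

### 3.1 Some Properties of the Traces

Extend the stationary process $(i_t,W_t)$ to all integer times, and put $\bar Z_t=\sum_{k\ge0}|L_{t-k}^t|$.

**Lemma 3.1.**

*(i) We have $0<\kappa\le\sigma$, and $\rho(N(\theta))<1$ for $0<\theta<\kappa$. If $\kappa<\infty$, then $\rho(N(\kappa))=1$ and $\rho(N(\theta))>1$ for $\theta>\kappa$.*

*(ii) For $0<\theta<\kappa$, we have $E|L_0^k|^\theta\le C\varrho^k$ and $E\bar Z_0^\theta<\infty$. In particular,*

$$Z_t=\sum_{k\ge0}L_{t-k}^t\,\phi(i_{t-k}) \tag{3}$$

*is a stationary solution of the trace recursion.*

*(iii) For every initial condition, $\widehat G_t$ converges almost surely to $G(K):=E\big[[Z_0\psi(i_0,i_1)]_K\big]$, with $Z_0$ given by (3).*

*Proof.* The $i$th row sum of $N(\theta)^t$ is $E_i|L_0^t|^\theta$. By Hölder's inequality, the continuous function $\rho(N(\theta))$ is therefore log-convex for $\theta>0$.

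Since $t^{-1}E_i\log|L_0^t|\to\chi$, there is a $t$ with $E_i\log|L_0^t|<0$ for every $i$. For this $t$ and all small $\theta>0$, we get $\max_iE_i|L_0^t|^\theta<1$. Together with log-convexity, this proves the assertions about $N$. Also $|M(s)|\le N(\operatorname{Re}s)$ entrywise, so $\sigma\ge\kappa$.

The first bound in (ii) follows from $\rho(N(\theta))<1$. The second follows from it by subadditivity if $\theta\le1$, and by Minkowski's inequality otherwise.

For the stationary trace, (iii) is the ergodic theorem. Every initial index has positive stationary probability, and another initial trace $z_0$ changes $Z_t$ by $L_0^t(z_0-Z_0)\to0$. Since truncation is Lipschitz, (iii) follows. □

Inside expectations, $Z_t$ will always be the stationary trace (3). Define row vectors $u(K)$ and $u^*$ by

$$u_i(K)=E\big[[Z_0]_K;\ i_0=i\big],\qquad u^*=\phi'\Xi(I-B)^{-1}.$$

Then

$$G(K)-G^*=\sum_{i,j:\,\psi(i,j)\ne0}p_{ij}\,\psi(i,j)\Big(u_i\big(K/|\psi(i,j)|\big)-u_i^*\Big).$$

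Hence truncation is consistent exactly when $u(K)\to u^*$ for every $\phi$. We measure the bias by the exponent

$$\eta(\phi)=\limsup_{K\to\infty}\frac{\log\|u(K)-u^*\|}{\log K}.$$

Our lower bounds use the features $\phi=\mathbf 1_j$. For such a feature, the values of the trace at successive visits to $j$ satisfy

$$Y_k=\alpha_kY_{k-1}+1, \tag{4}$$

where the $\alpha_k$ are the i.i.d. products of the weights over the excursions from $j$. The law of $Z_0$ given $i_0=j$ is invariant for (4). Return times are integrable, so $E\log^+|\alpha_1|<\infty$. Since $t^{-1}\log|L_0^t|\to\chi$, the law of large numbers then gives $E\log|\alpha_1|<0$.

The next lemma adapts the known moment criterion for perpetuities [AIR09].

**Lemma 3.2.** *Let $\kappa\le\theta<\infty$. There is an index $j$ such that, for $\phi=\mathbf 1_j$, the multiplier $\alpha_1$ is nonconstant, $E|\alpha_1|^\theta\ge1$, and $E[|Z_0|^\theta\mid i_0=j]=\infty$.*

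*Proof.* For each $j$, we have $\sum_t(N(\theta)^t)_{jj}=\sum_k(E|\alpha_1|^\theta)^k$. If all these sums were finite, $\operatorname{tr}N(\theta)^t$ would be summable, which would force $\rho(N(\theta))<1$. So $E|\alpha_1|^\theta\ge1$ for some $j$. As $E\log|\alpha_1|<0$, the multiplier is nonconstant. The invariant law of (4) is therefore not a point mass.

Suppose this law had a finite moment of order $\theta$. Run (4) with the same multipliers from two independent starting points $Y_0,Y_0'$ having this law. The variables

$$|Y_k-Y_k'|^\theta=|\alpha_1\cdots\alpha_k|^\theta\,|Y_0-Y_0'|^\theta$$

would be uniformly integrable and would tend to zero almost surely. But their means are at least $E|Y_0-Y_0'|^\theta>0$, a contradiction. □

**Proposition 3.1.** *If $\kappa>1$, then $G_t\to G^*$ almost surely for all $\phi,\psi$. If $\kappa\le1$, there are $\phi,\psi$ for which $G_t$ almost surely has no finite limit. The condition $\kappa>1$ implies $\rho(|B|)<1$, and for standard schemes the two are equivalent.*

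*Proof.* Let $\kappa>1$. Then $Z_0$ is integrable. By stationarity, the row vector $y$ with entries $E[Z_0;i_0=i]$ satisfies $y=yB+\phi'\Xi$, so $y=u^*$. Convergence follows as in Lemma 3.1(iii). The last assertion follows from $N(1)\ge|B|$, with equality for standard schemes.

Let $\kappa\le1$. Take $j$ from Lemma 3.2 with $\theta=1$, and let $\phi=\mathbf 1_j$ and $\psi(i,\cdot)=\mathbf 1_j(i)$. The multiplier in (4) has two atoms $\alpha\ne\alpha'$, each of probability at least some $p_0>0$. Put

$$\delta=|\alpha-\alpha'|\,\inf_y\max\{|\alpha y+1|,|\alpha'y+1|\}>0 .$$

From any starting value, two of the four pairs in $\{\alpha,\alpha'\}^2$ lead in two steps to values at least $\delta$ apart.

Divide the multipliers into i.i.d. blocks. A block consists of two multipliers, followed by further multipliers until the running product $\Pi_k$ of these further multipliers first has modulus below one. Call this stopping time $T$. It is integrable because $E\log|\alpha_1|<0$.

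The variable $\Pi^*=\max_{k\le T}|\Pi_k|$ has infinite mean. Otherwise, optional stopping for the submartingale $|\Pi_k|$ would give $E|\Pi_T|\ge1$, although $|\Pi_T|<1$.

Condition on the past and on the second part of a block. For one of the two pairs described above, the trace reaches modulus $\delta\Pi^*/2$ within the block. Thus, given the past, the $\ell$th block contains a value of modulus at least $\ell$ with probability at least $p_0^2\,\mathbf P(\Pi^*\ge2\ell/\delta)$. These bounds are not summable, so by the conditional Borel–Cantelli lemma the event occurs infinitely often.

The $\ell$th block ends at time $O(\ell)$ almost surely. Hence $\limsup_t|Z_t|\mathbf 1_j(i_t)/t>0$, which rules out convergence of the averages $G_t$. □

### 3.2 An Upper Bound on the Bias

Define row vectors $m(s)$ and $e(s)$ by

$$m_j(s)=E\big[Z_0^{\langle s\rangle};\,i_0=j\big],\qquad e_j(s)=E\big[Z_0^{\langle s\rangle}-(Z_0-\phi(j))^{\langle s\rangle};\,i_0=j\big].$$

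The first is holomorphic for $0<\operatorname{Re}s<\kappa$. The second exists in a wider strip.

**Lemma 3.3.** *The function $e$ is holomorphic for $0<\operatorname{Re}s<1+\kappa$, and $e(1)=\phi'\Xi$. On each closed substrip of finite width, $e(s)=O(|s|^\theta)$ for some $\theta<1$. Moreover,*

$$m(s)\big(I-M(s)\big)=e(s),\qquad 0<\operatorname{Re}s<\kappa. \tag{5}$$

*Proof.* For $\operatorname{Re}s>0$,

$$(x+y)^{\langle s\rangle}-x^{\langle s\rangle}=s\int_x^{x+y}|v|^{s-1}dv. \tag{6}$$

Let $y$ be bounded, and let $\operatorname{Re}s$ range over a compact subset of $(0,\infty)$. The modulus of (6) is at most $C|s|(1+|x|)^{\operatorname{Re}s-1}$. It is also at most $C(1+|x|)^{\operatorname{Re}s}$. Hence, for every $\theta\in[0,1]$, it is at most

$$C|s|^\theta(1+|x|)^{\operatorname{Re}s-\theta}.$$

On a given substrip, choose $\theta<1$ with $\operatorname{Re}s-\theta<\kappa$ throughout. Lemma 3.1(ii) then gives holomorphy and the growth bound. The value $e(1)$ is immediate.

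Finally, $(W_1,i_1)$ is independent of $Z_0$ given $i_0$. So

$$(m(s)M(s))_j=E\big[(W_1Z_0)^{\langle s\rangle};\,i_1=j\big]=E\big[(Z_1-\phi(j))^{\langle s\rangle};\,i_1=j\big],$$

which proves (5). □

Thus $m=e(I-M)^{-1}$ continues meromorphically to $0<\operatorname{Re}s<1+\kappa$. Its value at $s=1$ is $u^*$, whether or not the trace has a mean.

**Theorem 3.1.** *For every $\phi$, we have $\eta(\phi)\le\max\{1-\sigma,-\kappa\}$. In particular, truncation is consistent if $\sigma>1$.*

*Proof.* For $0<c<1$ and real $x$, the residue theorem gives

$$[x]_K=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=c}x^{\langle s\rangle}\frac{K^{1-s}}{s(1-s)}\,ds .$$

Taking $c<\min\{1,\kappa\}$ and using Fubini's theorem, we obtain

$$u(K)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=c}e(s)\big(I-M(s)\big)^{-1}\frac{K^{1-s}}{s(1-s)}\,ds. \tag{7}$$

Fix $c'\ne1$ with $c<c'<\min\{\sigma,1+\kappa\}$. We claim that $|\Delta|$ is bounded away from zero on $c\le\operatorname{Re}s\le c'$.

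Suppose instead that $\Delta(x_k+\mathrm i\tau_k)\to0$ with $x_k\to x\in[c,c']$. The function $\Delta$ is a nonzero finite sum $\sum_lc_le^{\ell_ls}$ with distinct real $\ell_l$. Along a subsequence, $\Delta(\cdot+\mathrm i\tau_k)$ converges locally uniformly to a sum of the same form whose coefficients have the same moduli. This limit vanishes at $x$ and is not identically zero. By Hurwitz's theorem, $\Delta$ has zeros whose real parts tend to $x<\sigma$, a contradiction.

Since $M$ is bounded on this strip, so is $(I-M)^{-1}$. By Lemma 3.3, the integrand in (7) is $O(K^{1-\operatorname{Re}s}|s|^{\theta-2})$ for large $|s|$, with $\theta<1$. We may therefore move the contour to $\operatorname{Re}s=c'$, where the integral is $O(K^{1-c'})$.

If $c'>1$, we cross only the pole at $s=1$, which contributes $u^*$. If $c'<1$, then $u^*$ is itself $O(K^{1-c'})$. In both cases $u(K)-u^*=O(K^{1-c'})$. Now let $c'\uparrow\min\{\sigma,1+\kappa\}$. □

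### 3.3 Lower Bounds on the Bias

Let $\phi=\mathbf 1_j$ and $X=Z_0-1$. Only the $j$th entry of $e(s)$ can be nonzero. It equals $\xi_jH_j(s)$, where by (6),

$$H_j(s)=E\big[(X+1)^{\langle s\rangle}-X^{\langle s\rangle}\mid i_0=j\big]=s\,E\big[|X+U|^{s-1}\mid i_0=j\big]. \tag{8}$$

Here $U$ is an independent uniform variable on $[0,1]$. In particular, $H_j(s)>0$ for real $s\in(0,1+\kappa)$.

**Lemma 3.4.** *Let $\phi=\mathbf 1_j$, and suppose $u(K)-u^*=o(K^{1-c})$ for some $c>0$. Then $m$ extends holomorphically to $0<\operatorname{Re}s<c$. If also $M(s_0)v=v$ with $\operatorname{Re}s_0=c<1+\kappa$, then $v_jH_j(s_0)=0$.*

*Proof.* For $0<\operatorname{Re}s<1$, direct integration gives $x^{\langle s\rangle}=s(1-s)\int_0^\infty K^{s-2}[x]_K\,dK$. So for small positive $\operatorname{Re}s$,

$$m(s)=s\,u^*+s(1-s)\left(\int_0^1K^{s-2}u(K)\,dK+\int_1^\infty K^{s-2}\big(u(K)-u^*\big)\,dK\right).$$

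Since $|u_i(K)|\le K$, the right side is holomorphic for $0<\operatorname{Re}s<c$. Equation (5) then holds for $0<\operatorname{Re}s<\min\{c,1+\kappa\}$.

As $\delta\downarrow0$, the formula shows that $m(s_0-\delta)=o(1/\delta)$, while $(I-M(s_0-\delta))v=O(\delta)$. Hence $e(s_0)v=0$. □

A zero of $\Delta$ therefore gives a lower bound unless $H_j$ cancels it. To exclude cancellation at nonreal zeros, we vary the sampling probabilities.

Fix a finite set of *moves* $\mathsf a$, each with a tail index, a head index and a weight $w_{\mathsf a}$. A *backward kernel* $q$ assigns to each index a probability distribution on the moves with that head. The backward kernel of a scheme is the stationary law of $(i_{-1},i_0,W_0)$ given $i_0$. For any complex array $q$, put

$$\widetilde N(s;q)_{li}=\sum_{\mathsf a:\,i\to l}|q_{\mathsf a}|\,|w_{\mathsf a}|^s .$$

For a scheme, $\widetilde N(s;q)=\Xi^{-1}N(s)'\Xi$.

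**Lemma 3.5.** *Let $q^\circ$ be a backward kernel, possibly with zero entries, such that $\rho(\widetilde N(\theta;q^\circ))<1$ for $0<\theta<\kappa^\circ$. Let $0<\operatorname{Re}s^\circ<1+\kappa^\circ$. Then the series (9) below defines a function $H_j(s,q)$ that is jointly holomorphic near $(s^\circ,q^\circ)$. It equals (8) when $q$ is the backward kernel of a scheme. It equals $1$ when all moves with tail $j$ have probability zero.*

*Proof.* Let $f_s(x)=(x+1)^{\langle s\rangle}-x^{\langle s\rangle}$. For a backward path $\mathsf a_1,\mathsf a_2,\dots$ starting at $j$, put

$$X_k=\sum_{l=1}^kw_{\mathsf a_1}\cdots w_{\mathsf a_l}\,\mathbf 1_j(\text{tail of }\mathsf a_l),\qquad \Lambda_l=|w_{\mathsf a_1}\cdots w_{\mathsf a_l}|,$$

with $X_0=0$ and $\Lambda_0=1$. Define

$$H_j(s,q)=1+\sum_{k\ge1}\ \sum_{\mathsf a_1,\dots,\mathsf a_k}q_{\mathsf a_1}\cdots q_{\mathsf a_k}\big(f_s(X_k)-f_s(X_{k-1})\big). \tag{9}$$

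Each term is polynomial in $q$ and entire in $s$.

Choose $a\ge0$ and $\theta>0$ with $a+\theta<\kappa^\circ$, such that $\operatorname{Re}s-1\le a$ and $\theta\le\min\{1,\operatorname{Re}s\}$ for all $s$ near $s^\circ$. Then

$$|f_s(x)-f_s(x')|\le C|x-x'|^\theta(1+|x|+|x'|)^a .$$

For $|x-x'|\ge1$, this follows from $|f_s(x)|\le C(1+|x|)^a$. For $|x-x'|<1$, it follows from (6) and $|v|^{\operatorname{Re}s-1}\le|v|^{\theta-1}+|v|^a$.

The difference in (9) is thus at most $C(k+1)^a\Lambda_k^\theta\sum_{l=0}^k\Lambda_l^a$ in modulus. Summing over paths bounds the $k$th term by

$$C(k+1)^a\sum_{l=0}^k\big\|\widetilde N(a+\theta;q)^l\big\|\,\big\|\widetilde N(\theta;q)^{k-l}\big\| .$$

Both matrices have spectral radius below one at $q^\circ$. Their powers therefore decay geometrically, uniformly for complex $q$ near $q^\circ$. So (9) converges uniformly near $(s^\circ,q^\circ)$ and is holomorphic.

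For a scheme, the partial sums are $E[f_s(X_k)\mid i_0=j]$, which tend to (8) by dominated convergence. If all moves with tail $j$ have probability zero, every term of the sum vanishes. □

By *splitting the index $j$ in proportion $\varepsilon\in(0,1)$* we mean the following. Add an index $j'$. Divide column $j$ of both $A$ and $P$ between $j$ and $j'$, in the proportions $1-\varepsilon$ and $\varepsilon$. Give $j'$ the same row and right-hand side as $j$, and keep the weight distributions.

The new system is the old one with a duplicated variable $x_{j'}=x_j$. Standard schemes remain standard, and the row sums of $|A|$ do not change. The new matrices are $RM(s)S$ and $RN(s)S$, where $R$ duplicates a row, $S$ divides a column, and $SR=I$. Hence $\Delta$, $\sigma$ and $\kappa$ are unchanged, as is $\chi$.

**Theorem 3.2.**

*(i) If $\Delta$ has a real zero $s_0\in(0,1+\kappa)$, then $\eta(\mathbf 1_j)\ge1-s_0$ for some $j$.*

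*(ii) We have $\eta(\mathbf 1_j)\ge-\kappa$ for some $j$.*

*(iii) If $\Delta$ has a zero with $0<\operatorname{Re}s\le1$, there is an index whose splitting makes truncation inconsistent, for all but finitely many $\varepsilon$.*

*(iv) There is an index such that, for all but countably many $\varepsilon$, the split problem satisfies*

$$\max_\phi\eta(\phi)=\max\{1-\sigma,-\kappa\}.$$

*Proof.* (i) Choose $v\ne0$ with $M(s_0)v=v$, and $j$ with $v_j\ne0$. Since $H_j(s_0)>0$, Lemma 3.4 gives the bound.

(ii) We may assume $\kappa<\infty$. Take $j$ from Lemma 3.2 with $\theta=\kappa$. If $\eta(\mathbf 1_j)<-\kappa$, then Lemma 3.4 and (5) extend $H_j$ holomorphically across $s=1+\kappa$.

Divide the last expectation in (8) according to whether $|X+U|\le1$. The part on this event is holomorphic for $\operatorname{Re}s>0$, because $X+U$ has a bounded density. The other part is a Laplace transform of a positive measure. It converges for real $s<1+\kappa$ and diverges at $1+\kappa$. By Landau's theorem it is singular there, a contradiction.

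(iii) Let $s_0$ be any zero with $0<\operatorname{Re}s_0<1+\kappa$. Choose $v$ and $j$ as in (i), and split $j$. The vector $Rv$ is fixed by the new matrix $M(s_0)$, and its $j'$th entry is $v_j\ne0$.

The new backward kernel $q^\varepsilon$ divides each move with tail $j$ between the tails $j$ and $j'$. It is affine in $\varepsilon$, and $\rho(\widetilde N(\theta;q^\varepsilon))=\rho(N(\theta))$ for all $\varepsilon\in[0,1]$. By Lemma 3.5, $H_{j'}(s_0,q^\varepsilon)$ is analytic on a neighborhood of $[0,1]$ and equals $1$ at $\varepsilon=0$. It therefore has finitely many zeros in $[0,1]$.

For every other $\varepsilon\in(0,1)$, Lemma 3.4 shows that the bias for $\phi=\mathbf 1_{j'}$ is not $o(K^{1-\operatorname{Re}s_0})$. When $\operatorname{Re}s_0\le1$, this proves (iii).

(iv) If $\sigma\ge1+\kappa$, apply (ii) to any split problem. Otherwise, take zeros $s_k$ with $\operatorname{Re}s_k\to\sigma$. After passing to a subsequence, the same $j$ serves for all of them in the preceding argument. Outside countably many $\varepsilon$, we get $\eta(\mathbf 1_{j'})\ge1-\sigma$. In both cases Theorem 3.1 gives the reverse inequality. □

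**Remark 3.1.** In discounted policy evaluation with the standard scheme, $M=N$ and $\kappa>1$. If $\kappa$ is finite, it is a real zero of $\Delta$. The bias in [Yu10, Remark 3.4] then has exponent exactly $1-\kappa$ for some indicator feature, as the Kesten–Goldie tail asymptotics would suggest. □

One might hope that divergent coefficients still give the right solution, since the solution is their ratio. This cannot happen for every right-hand side. Let $b(K)$ and $C(K)$ be the limits $G(K)$ that correspond to $\bar b$ and $\bar C$.

**Proposition 3.2.** *Consider a single feature $\phi$ with $\eta(\phi)>0$ and $\bar C\ne0$. (The latter is automatic for $\lambda=1$.) For some $g$, the solution $-b(K)/C(K)$ does not converge to $-\bar b/\bar C$.*

*Proof.* Suppose it converges for every $g$. Choose $k$ with $u_k^*\ne0$. For $g=\mathbf 1_k$ and $g=2\cdot\mathbf 1_k$, the values of $b(K)$ are $u_k(K)$ and $2u_k(K/2)$, while $C(K)$ is the same. Hence $u_k(K)/u_k(K/2)\to1$, and so $u_k(K)=O(K^\delta)$ for every $\delta>0$.

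It follows that $C(K)=O(K^\delta)$. Taking $g=\mathbf 1_i$ now gives $u_i(K)=O(K^\delta)$ for every $i$, contrary to $\eta(\phi)>0$. □

### 3.4 Almost Every Standard Scheme

For typical standard schemes we can dispense with splitting. Call a cycle of indices *amplifying* if the product of the $|w_{ij}|$ along it exceeds one, and *contracting* if the product is below one. Amplifying cycles are the source of unbounded traces in [Yu10, Prop. 3.1].

**Condition (C).** *There is an index $j$ that is avoided by some amplifying cycle and by some contracting cycle.*

A stable standard scheme with $\rho(|B|)>1$ always has cycles of both kinds. The condition asks only that two such cycles together miss an index.

**Theorem 3.3.** *Fix $\lambda$ and $n\ge3$. For Lebesgue-almost every pair $(A,P)$ whose standard scheme is stable and satisfies (C) with index $j$,*

$$\sigma=\kappa<\infty\qquad\text{and}\qquad\eta(\mathbf 1_j)=1-\kappa .$$

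*For these pairs, truncation is consistent if $\rho(\lambda|A|)<1$, and the bias for $\phi=\mathbf 1_j$ is unbounded if $\rho(\lambda|A|)>1$.*

*Proof.* We may assume that $P$ is positive and that $A$ has no zero entries. Use as coordinates the weights $w=[w_{il}]$ and the backward kernel $q_{il}=\xi_ip_{il}/\xi_l$. This change of coordinates is a diffeomorphism, and (C) depends only on $w$.

By Fubini's theorem, it suffices to fix $w$ satisfying (C), with the $n^2$ numbers $\log|w_{il}|$ linearly independent over $\mathbb Q$, and to treat almost every stable $q$. For any backward kernel, put

$$\Delta(s;q)=\det\big(I-[q_{il}w_{il}^{\langle s\rangle}]\big),\qquad D(s;q)=\det\big(I-\widetilde N(s;q)\big),$$

and define $\kappa(q)$ from $\widetilde N$. For positive $q$, both $\Delta(s;q)$ and $\kappa(q)$ agree with the earlier definitions.

By Kronecker's theorem, there are real $\tau_k$ with $|w_{il}|^{\mathrm i\tau_k}\to\operatorname{sgn}w_{il}$ for all $i,l$. Consequently,

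$$M(s+\mathrm i\tau_k)\to N(s),\qquad \Delta(s+\mathrm i\tau_k;q)\to D(s;q), \tag{10}$$

locally uniformly in $s$ and uniformly in $q$. The same $\tau_k$ serve for every $q$, because the weights are fixed.

*Step 1: a path to a kernel without cancellation.* Let $q^1$ be positive and stable, with stationary transition frequencies $\mu_{il}=\xi_ip_{il}$. Call a nonnegative matrix a *circulation* if its row and column sums agree at each index. Normalizing the columns of a positive circulation $\nu$ gives a backward kernel. This kernel is stable exactly when $\sum\nu_{il}\log|w_{il}|<0$.

Choose a circulation $\mu^0$ that vanishes in row and column $j$, is positive elsewhere, and satisfies

$$\sum_{i,l}\mu^0_{il}\log|w_{il}|<-\mu_{jj}\,\big|\log|w_{jj}|\big| .$$

For instance, take the all-ones matrix on $\mathcal I\setminus\{j\}$ and add a large multiple of the contracting cycle. For $0<y\le1$, set

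$$\mu^y=(1-y)\mu^0+y\mu-y(1-y)\mu_{jj}\mathbf 1_j\mathbf 1_j' .$$

These are positive circulations, and their kernels $q^y$ are stable. The $(j,j)$ entry of $\mu^y$ is $y^2\mu_{jj}$, while the other entries of row and column $j$ are of order $y$. So as $y\downarrow0$, $q^y$ tends to a kernel $q^0$ in which every move with tail $j$ has probability zero. Let $\Gamma=\{q^y:0\le y\le1\}$.

At each $q\in\Gamma$, the number $\kappa(q)$ is finite and positive, and it is a simple zero of $D(\cdot\,;q)$. To see this, first let $y>0$. The amplifying cycle makes $\kappa$ finite. The Perron root of the positive matrix $\widetilde N(\theta;q)$ is a simple eigenvalue, and by log-convexity it crosses $1$ with positive derivative. For $y=0$, the $j$th column of $\widetilde N$ vanishes. The same argument then applies to the positive stable kernel on $\mathcal I\setminus\{j\}$, which still has an amplifying cycle.

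*Step 2: following the zeros along the path.* Let $\mathcal U$ be the set of positive backward kernels within a small distance of $\Gamma$. It is open and connected, and its closure contains $q^0$.

If the distance is small enough, Step 1 and compactness give the following. The function $\kappa(q)$ is continuous on $\overline{\mathcal U}$. There is also an $r>0$, with $r<\min\{1,\kappa(q)\}$ on $\overline{\mathcal U}$, such that $D(\cdot\,;q)$ has exactly one zero, counted with multiplicity, in the disc $|s-\kappa(q)|\le r$.

By (10) and Rouché's theorem, for all large $k$ and all $q\in\overline{\mathcal U}$, the function $\Delta(\cdot\,;q)$ has exactly one zero $s_k(q)$ within distance $r$ of $\kappa(q)+\mathrm i\tau_k$. This zero is simple. It is therefore continuous on $\overline{\mathcal U}$ and real-analytic on $\mathcal U$. Moreover, $s_k(q)-\mathrm i\tau_k\to\kappa(q)$.

By Lemma 3.5, the function $q\mapsto H_j(s_k(q),q)$ is real-analytic on $\mathcal U$ and tends to $1$ as $q\to q^0$. It is not identically zero, so its zero set has measure zero.

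*Step 3: conclusion.* Take $q\in\mathcal U$ outside these countably many null sets. Let $v^k$ be a unit vector fixed by $M(s_k(q))$. By (10), every limit point of $\{v^k\}$ is a multiple of the positive Perron vector of $N(\kappa)$. Thus $v^k_j\ne0$ for large $k$, and Lemma 3.4 gives

$$\eta(\mathbf 1_j)\ge\lim_k\big(1-\operatorname{Re}s_k(q)\big)=1-\kappa .$$

These zeros also show that $\sigma=\kappa$, so Theorem 3.1 gives the reverse inequality. Countably many sets $\mathcal U$ cover the positive stable kernels. The last assertion of the theorem follows from $N(1)=\lambda|A|$ and Lemma 3.1(i). □

**Remark 3.2.** For standard schemes, the bound $1$ on the row sums of $\lambda|A|$ cannot be replaced by $1+\delta$, even with truncation. Fix $n\ge3$ and a positive $P$ with $p_{11}<1/n<p_{22}$. Let all entries of $|B|$ be close to $(1+\delta/2)/n$. For small $\delta$, the scheme is stable by Jensen's inequality, and $\rho(|B|)>1$. The loops at $1$ and $2$ verify (C). So Theorem 3.3 gives unbounded bias almost everywhere on an open set of such problems. □

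## 4 Applications and Extensions

### 4.1 Randomized Weights

Theorem 3.3 rests on the rational independence of the numbers $\log|w_{ij}|$. Randomization lets us make all nonzero weights signed powers of a single number. It does not change $P$, so it does not change the projected equation.

**Theorem 4.1.** *Let $I-B$ be nonsingular. There is a scheme satisfying Assumption 2.1 for which truncation is consistent if and only if $\det(I-B)>0$. More precisely:*

*(i) If $\det(I-B)<0$, then every scheme satisfying Assumption 2.1 has $\eta(\mathbf 1_j)>0$ for some $j$.*

*(ii) Let $P$ be irreducible with $|A|\prec P$. There are weight distributions satisfying Assumption 2.1, with $\sigma>1$, in each of these cases:*

- *(a) $\rho(B)<1$;*
- *(b) all eigenvalues of $B$ have real part below $1$, and $p_{ii}>0$ for all $i$;*
- *(c) $\det(I-B)>0$, and $P$ is positive.*

*Proof.* (i) For small real $s>0$, the real matrix $M(s)$ has spectral radius below one, so $\Delta(s)>0$. Since $\Delta(1)<0$, there is a real zero in $(0,1)$. Apply Theorem 3.2(i).

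(ii) Suppose we have a real matrix polynomial $F(\omega)=I-\sum_{k\ge1}B^{(k)}\omega^k$ such that

$$F(1)=I-B,\qquad |B^{(k)}|\prec P\ \text{ for all }k,\qquad \det F(\omega)\ne0\ \text{ for }|\omega|\le1. \tag{11}$$

Choose $L>1$ so large that $\sum_k|B^{(k)}_{ij}|L^{-k}<p_{ij}$ whenever $p_{ij}>0$. On the transition $(i,j)$, use the weight

$$\operatorname{sgn}\big(B^{(k)}_{ij}\big)L^k\quad\text{with probability}\quad\frac{|B^{(k)}_{ij}|}{p_{ij}L^k},\qquad k\ge1,$$

and the weight $0$ with the remaining probability. The weights have the required means, and $\chi=-\infty$. Also $I-M(s)=F(L^{s-1})$. Since $\det F$ has no zeros in a disc of radius greater than one, $\sigma>1$.

It remains to construct $F$. In case (a), take $F(\omega)=I-\omega B$.

In case (b), choose $h\in(0,1)$ so small that $B_h=(1-h)I+hB$ has spectral radius below one. Choose an integer $\ell$ so large that $c=h^{-1/\ell}-1<1$. Then

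$$F(\omega)=(1+c\omega)^\ell(I-\omega B_h)$$

satisfies (11), since each $B^{(k)}$ is a linear combination of $I$ and $B$.

In case (c), let $d_0=\det(I-B)$. Elementary matrices generate the real matrices of determinant one. So

$$I-B=\operatorname{diag}(d_0,1,\dots,1)\prod_l(I+J_l),$$

where each $J_l$ has a single nonzero entry, lying off the diagonal. Choose $\ell$ so large that $c=d_0^{1/\ell}-1$ has modulus below one, and set

$$F(\omega)=\operatorname{diag}\big((1+c\omega)^\ell,1,\dots,1\big)\prod_l(I+\omega J_l).$$

Its determinant is $(1+c\omega)^\ell$, so (11) holds.

Part (i), case (c) and Theorem 3.1 together give the equivalence. □

**Remark 4.1.** In case (a), the scheme is unbiased random rounding of the standard weights to $\{0,\pm L\}$. Case (b) uses only the sampled entries of $B$ and $P$ and three constants. It includes every positive definite $I-B$, even when the Neumann series diverges. Case (c) uses a factorization of $I-B$, so it serves to locate the exact limit and is not a practical solver. □

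**Remark 4.2.** Changing the shape of the truncation does not remove the obstruction in (i). Replace $[x]_K$ by $Kf(x/K)$, where $f\not\equiv0$ is odd, bounded, Lipschitz, and nonnegative on $[0,\infty)$. The Mellin transform used in Lemma 3.4 becomes $m(s)\hat f(s)$, where $\hat f(s)=\int_0^\infty f(x)x^{-s-1}dx$. Bounded bias would make this product holomorphic for $0<\operatorname{Re}s<1$. At the real zero $s_0$, this would force $\hat f(s_0)v_jH_j(s_0)=0$, although each factor is nonzero. □

### 4.2 The Boundary Case

Section 5 of [Yu10] mentions that some, but not all, of the row sums of $\lambda|A|$ may equal one. Suppose now that all of them do. By Jensen's inequality, every standard scheme with $P\ne|B|$ is stable. It has $\kappa=1$, so the untruncated algorithm fails by Prop. 3.1. Theorem 3.1 may be inconclusive, because the zeros of $\Delta$ can approach the line $\operatorname{Re}s=1$.

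**Proposition 4.1.** *Let $|B|$ be stochastic, and consider a standard scheme with $P\ne|B|$. If $\Delta$ has no zero on $\operatorname{Re}s=1$, truncation is consistent. If $n\ge2$ and $A$ has no zero entries, this is the case for almost every $P$.*

*Proof.* We first show that

$$\mathbf P(\bar Z_0>y)\le C/y. \tag{12}$$

Choose $t$ with $E_i\log|L_0^t|<0$ for every $i$. Given $i_0=i$, the variable $|L_0^t|$ has mean one and is nonconstant. With $f(x)=x/(1+x)$, strict concavity shows that

$$D_i(x)=f(x)-E_if\big(|L_0^t|x\big)$$

is nonnegative for $x\ge0$ and bounded away from zero on $[1,2]$.

We have $\bar Z_t=|L_0^t|\bar Z_0+S_t$, where $S_t\ge0$ and $ES_t=t$. Stationarity and the Lipschitz property of $f$ give $E\,D_{i_0}(\bar Z_0/y)\le t/y$. Hence $\mathbf P(y\le\bar Z_0\le2y)\le C/y$. Summing over dyadic intervals proves (12).

Let $T(y)$ be the row vector with entries $E[\operatorname{sgn}Z_0;\ |Z_0|>y,\ i_0=i]$. Then

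$$u(K)=\int_0^KT(y)\,dy,\qquad m(s)=s\int_0^\infty y^{s-1}T(y)\,dy\quad(0<\operatorname{Re}s<1).$$

By (12), $h(x)=e^xT(e^x)$ is bounded. For $0<\operatorname{Re}z<1$, its Laplace transform is

$$\hat h(z)=\frac{m(1-z)}{1-z}-\int_0^1y^{-z}T(y)\,dy .$$

By Lemma 3.3 and the hypothesis on $\Delta$, this extends holomorphically across the imaginary axis. The Ingham–Karamata theorem gives $u(K)\to m(1)=u^*$.

For the last assertion, suppose $M(1+\mathrm i\tau)v=v$ with $v\ne0$. Then $\tau\ne0$, because $I-B$ is nonsingular. The moduli of the entries of $M(1+\mathrm i\tau)$ form a positive stochastic matrix. So all $|v_i|$ are equal, and equality holds in the triangle inequality in every row. It follows that every diagonal entry of $M(1+\mathrm i\tau)$ is positive, whence $\tau\log|w_{ii}|\in\pi\mathbb Z$. Thus $\log|w_{11}|$ and $\log|w_{22}|$ are rationally dependent, which occurs only for a null set of $P$. □

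By Theorem 3.2(iii), the condition on $\Delta$ is also necessary for consistency in all splittings of the problem.

### 4.3 Increasing Truncation Levels

Consistency was defined by letting $t\to\infty$ and then $K\to\infty$. The two limits can be taken in a single run. The proof uses McLeish's mixingale decomposition [McL75].

**Proposition 4.2.** *Suppose $P$ is aperiodic and truncation is consistent. In (2), use deterministic stepsizes $\gamma_t\in(0,1]$ and levels $K_t\ge1$ with*

$$K_t\to\infty,\qquad\sum_t\gamma_t=\infty,\qquad\sum_t\gamma_t^2K_t^2<\infty .$$

*Then $\widehat G_t\to G^*$ almost surely, for every initial condition.*

*Proof.* As in Lemma 3.1, we may use the stationary trace. Let $V_t=[Z_t\psi(i_t,i_{t+1})]_{K_t}$, and let $\mathcal F_t$ be generated by $(i_l,W_l)$, $l\le t+1$.

Keep only the first $\lfloor k/2\rfloor$ terms of (3). For $0<\theta<\min\{1,\kappa\}$, the squared change in $V_t$ is at most $CK_t^2$ times the $\theta$th power of the modulus of the omitted sum. By Lemma 3.1(ii), the change has $L^2$ norm at most $CK_t\varrho^k$. The modified variable is bounded by $K_t$ and depends only on the process from time $t-k/2$ onward. Geometric mixing of the finite chain therefore gives

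$$\big\|E[V_t\mid\mathcal F_{t-k}]-EV_t\big\|_2\le CK_t\varrho^k .$$

Write $V_t-EV_t=\sum_{k\ge0}D_{t,k}$, where $D_{t,k}=E[V_t\mid\mathcal F_{t-k}]-E[V_t\mid\mathcal F_{t-k-1}]$. For fixed $k$, these are martingale differences. Applying Doob's inequality and summing over $k$, we get

$$\Big\|\sup_{T'\ge T}\Big|\sum_{t=T}^{T'}\gamma_t(V_t-EV_t)\Big|\Big\|_2\le C\Big(\sum_{t\ge T}\gamma_t^2K_t^2\Big)^{1/2}.$$

Hence $R_t=\sum_{l>t}\gamma_l(V_l-EV_l)$ exists and tends to zero almost surely. The sequence $y_t=\widehat G_t-G^*+R_t$ satisfies

$$y_t=(1-\gamma_t)y_{t-1}+\gamma_t\big(G(K_t)-G^*+R_{t-1}\big).$$

The term in parentheses tends to zero and $\sum_t\gamma_t=\infty$, so $y_t\to0$. □

## 5 Discussion

Within Assumption 2.1, and with a free choice of scheme, the condition on $A$ in [Yu10] can be relaxed exactly to $\rho(\lambda|A|)<1$ for the original algorithm, and exactly to $\det(I-\lambda A)>0$ for the truncated one. The larger range depends on the arithmetic of the weights. Under Condition (C), almost no standard scheme is consistent when $\rho(\lambda|A|)>1$.

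Three questions remain. First, we have excluded cancellation of nonreal zeros after splitting, and for almost every standard scheme satisfying (C). We do not know whether the exponent of Theorem 3.1 is attained in every individual problem. Second, when $\sigma=1$ but no zero lies on $\operatorname{Re}s=1$, we have proved consistency only in the setting of Prop. 4.1. Third, our results concern bias and almost sure convergence, and we make no claim of sample efficiency. The margin $\sigma-1$ in Theorem 4.1 can be small, and it would be useful to know how large it can be made.

## Appendix: Two Examples

Both examples have $n=2$ and $\lambda=1$.

**Example A.1** (Truncation succeeds where the original algorithm fails). Let

$$A=\frac{18}{35}\begin{bmatrix}1&1\\-1&-1\end{bmatrix},\qquad P=\frac1{35}\begin{bmatrix}27&8\\27&8\end{bmatrix}.$$

The standard weights are $\pm2/3$ and $\pm9/4$, and $\chi=-\frac{11}{35}\log\frac32<0$. Since $\rho(|A|)=36/35$, the untruncated algorithm diverges for some indicator feature.

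With $\omega=(3/2)^{s-1}$,

$$\Delta(s)=1-\tfrac{18}{35}(\omega^{-1}-\omega^2),\qquad \rho(N(s))=\tfrac{18}{35}(\omega^{-1}+\omega^2)\quad(s\text{ real}).$$

The second formula gives $\kappa\approx0.837$. The zeros of $\Delta$ solve $18\omega^3+35\omega-18=0$. This cubic has one real root, which lies in $(0,1/2)$ and corresponds to $\operatorname{Re}s<0$. The product of the roots is one, so the other two have modulus above $\sqrt2$. Hence $\sigma>1.85>1+\kappa$. By Theorems 3.1 and 3.2(ii), truncation is consistent, and its worst bias exponent is exactly $-\kappa$.

**Example A.2** (Noise in one weight restores consistency). Let

$$A=\begin{bmatrix}3/2&3/4\\-3/4&0\end{bmatrix},\qquad P=\begin{bmatrix}0.9&0.1\\0.1&0.9\end{bmatrix}.$$

Here $\rho(A)=3/4$. The standard weights are $5/3$, $15/2$, $-15/2$ and $0$, so the scheme is stable, and

$$\Delta(s)=1-0.9\,(5/3)^s+0.01\,(15/2)^{2s}.$$

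Since $\Delta(0)>0>\Delta(1/2)$, there is a real zero in $(0,1/2)$. By Theorem 3.2(i), for some indicator feature the bias exceeds $\sqrt K$ along a sequence $K\to\infty$.

Now replace the weight $5/3$ by $15/2$ with probability $2/9$, and by $0$ otherwise. Its mean is unchanged, but

$$\Delta(s)=\Big(1-\tfrac34(15/2)^{s-1}\Big)^2 .$$

Thus $\sigma\approx1.143$ and $\kappa\approx0.705$. Truncation is now consistent, and its worst bias exponent is exactly $1-\sigma\approx-0.143$.
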